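# The Regret Gap of Dropout in High Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout Bayesian optimization searches $d$ of $D$ variables per iteration and fills in the rest. Its analysis leaves a "regret gap", which has been bounded only from above. We determine this gap to leading order when the objective is a squared exponential Gaussian process with fixed lengthscale and improvements below an inverse polynomial tolerance are ignored. If every block is optimized exactly, Dropout-Copy stops at a fraction $\sqrt{d/D}$ of the maximum. The best acquisition rule, given unlimited evaluations, reaches the much larger fraction $\sqrt{\log d/\log D}$. For exact block optimization we also obtain one formula that covers the random, copy and mixed fill-in strategies at every horizon.

## 1 Introduction

An experimenter with many control variables rarely changes them all at once. The usual practice is to take the best design so far, alter a few settings, and keep the result if it is better. How far can this practice go, and is it wise to choose the altered settings as well as possible each time?

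Li *et al.* [2017] turned the practice into a method for Bayesian optimization (BO). Their algorithm selects $d$ of $D$ variables at random and applies GP-UCB [Srinivas *et al.*, 2010] to them. The other variables are drawn at random (Dropout-Random), copied from the best point (Dropout-Copy), or drawn at random with probability $p$ and copied otherwise (Dropout-Mix). For a Gaussian process (GP) objective with partial derivatives bounded by $L$, they bound the limiting average regret by $2L(D-d)$. They compare Dropout-Copy to block coordinate descent and propose Dropout-Mix as an escape from local optima. Their bound does not distinguish the three strategies. For the squared exponential (SE) kernel of their experiments, it exceeds the whole range of a GP sample once $D-d\gg\sqrt{D\log D}$.

Later work refined the bound or changed the algorithm. Song *et al.* [2022] replaced $D-d$ by the total importance of the omitted variables, which gives no gain when all variables matter equally. Kirschner *et al.* [2019] proved convergence results for searches along lines. Tran-The *et al.* [2020] obtained sublinear regret from a growing pool of random subspaces.

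The work closest to our question concerns the height that an algorithm reaches on a large random landscape. Wüthrich *et al.* [2021] showed that $T$ evaluations among $N$ Gaussian arms secure about a fraction $\sqrt{\log T/\log N}$ of the maximum, which is tight for independent arms. Wu *et al.* [2023] measured the heights of local optima of GP samples empirically. Benning and Döring [2026] described a fixed number of steps of gradient methods, and Huang and Sellke [2022] found the threshold for Lipschitz algorithms on spin glasses. These results do not determine the dropout gap, since exact block optimization is discontinuous in the objective and the number of evaluations is unlimited.

Let $f^*$ be the maximum and $V_T$ the value held after $T$ iterations. Up to an additive error $O(D\log\log D)$, we have $(f^*)^2=D\log D$. Our contributions, with the same error, are:

- For exact block optimization, $V_T^2=\min\{d\log d+2\log(1+pT),\,D\log D\}$ for all $d$, $p$ and $T$. In particular, Dropout-Copy stops at $d\log d$.
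- Every acquisition rule for Dropout-Copy has $V_\infty^2\le D\log d$, even if it sees each searched subspace completely and without noise.
- Some rule that uses only noisy evaluations attains $V_\infty^2=D\log d$.

## 2 Formulation

**Preliminaries** The domain is $\mathcal X=[-R,R]^D$ and the kernel is $k(x,y)=e^{-|x-y|^2/2}$. This is the unit cube with lengthscale $1/(2R)$, rescaled. The cumulative regret is $R_T=\sum_{t\le T}(f^*-f(x_t))$. We write
$$\lambda=\log D,\qquad \Delta=D\log\log D .$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi(x)=k(x,\cdot)$. For every center $c\in\mathbb R^D$, the functions
$$e^c_\alpha(x)=e^{-|x-c|^2/2}(x-c)^\alpha/\sqrt{\alpha!}$$
form an orthonormal basis of $\mathcal H$ [Steinwart *et al.*, 2006]. A GP sample is $f(x)=\langle\xi,\phi(x)\rangle$, where $\xi$ is an isonormal Gaussian process on $\mathcal H$. Thus for each $c$,
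$$f=\sum_\alpha \xi^c_\alpha e^c_\alpha,\qquad \xi^c_\alpha\ \text{independent }N(0,1). \tag{1}$$
Let $\Pi^c_m$ project onto the span of the $e^c_\alpha$ with $|\alpha|=m$. Then
$$\langle\Pi^c_m\phi(c+y),\Pi^c_m\phi(c+y')\rangle=e^{-(|y|^2+|y'|^2)/2}\langle y,y'\rangle^m/m!. \tag{2}$$
We use the inequalities of Dudley, Borell–TIS, Slepian and Sudakov–Fernique in their standard forms [Adler and Taylor, 2007].

**Dropout Algorithms** A *block* is a set of $d$ coordinates. A *slice* is the subset of $\mathcal X$ obtained by fixing the coordinates outside a block. Let $G=\mathcal X\cap\zeta\mathbb Z^D$ be a grid.

---

**Algorithm 1** Dropout with tolerance $\epsilon$

**Input:** incumbent $x_0^+=0$. For $t=1,2,\dots$:

1. Draw a block uniformly at random.
2. With probability $p$, draw the other coordinates uniformly from the grid. Otherwise copy them from $x^+_{t-1}$. This defines a slice $S_t$.
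3. Choose $x_t\in S_t$ by the acquisition rule, and observe $f(x_t)$ plus independent $N(0,\sigma^2)$ noise.
4. If $f(x_t)>f(x^+_{t-1})+\epsilon$, make a *move*: $x_t^+=x_t$. Otherwise $x_t^+=x_{t-1}^+$.

---

Dropout-Copy is the case $p=0$, and Dropout-Random is $p=1$. As in Eq. (5) of Li *et al.* [2017], the incumbent is defined through $f$. We have added the tolerance and fixed the starting point. We also draw the random fill-in from a grid, before the block is optimized. Put $V_T=\max\{f(x_T^+),0\}$, and let $V_\infty$ be its limit.

An *acquisition rule* is any measurable choice of $x_t$ based on independent randomness, the history, and the restrictions of $f$ to $S_1,\dots,S_t$. This includes GP-UCB. The *exact rule* maximizes $f$ over $S_t\cap G$. It describes dropout with a perfect surrogate and an inner optimizer of resolution $\zeta$. Ties have probability zero.

## 3 Theoretical Analysis

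**Assumption 1.** *The objective $f$ is a centered GP with kernel $k$. The constants $R>0$ and $a\ge8$ are fixed, $\epsilon=D^{-a}$, and $D^{-a}\le\zeta\le D^{-1/2}$.*

Implied constants depend only on $R$ and $a$, and $D$ is large. "With high probability" (w.h.p.) means with probability tending to one as $D\to\infty$, uniformly in the other parameters.

Fix a maximal $1/\lambda$-separated set $\mathcal N\subset\mathcal X$. By comparing volumes, every ball of radius $\rho\ge1$ contains at most $(3\rho\lambda)^D$ of its points. In particular, $\log|\mathcal N|\le D\lambda/2+O(\Delta)$.

**Lemma 2.** *W.h.p., $|f|$, $|\nabla f|$ and $\|\nabla^2f\|_{\rm op}$ are $O(\sqrt{D\lambda})$ on $\mathcal X$. On this event Algorithm 1 makes at most $n=\lceil D/\epsilon\rceil$ moves, and each $x\in\mathcal X$ and its nearest point $z\in\mathcal N$ satisfy*
$$f(x)\le f(z)+O(\sqrt{D/\lambda}). \tag{3}$$

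Proof. Derivatives of $f$ of order at most three along unit vectors have bounded variance. So the processes $f(x)$, $\langle\nabla f(x),v\rangle$ and $\langle\nabla^2f(x)v,v\rangle$, with $|v|=1$, have bounded variance and canonical distance $O(|x-x'|+|v-v'|)$. Their covering numbers at scale $s\le1$ are at most $(O(\sqrt D)/s)^{2D}$. The Dudley and Borell–TIS inequalities give the first claim, and the others follow. ∎

Adding $O(\sqrt{D/\lambda})$ to a number of size $O(\sqrt{D\lambda})$ changes its square by $O(D)$. The error in (3) is therefore harmless below.

**Lemma 3.** *Take $N$ slices with a common block and independent uniform grid fill-ins, all independent of $f$. If $N=1$, the grid fill-in may be arbitrary. W.h.p. the maximum $F$ of $f$ over their grid points satisfies*
$$\max\{F,0\}^2\ge\min\{d\log d+2\log N,\ D\lambda\}-O(\Delta).$$
*Moreover, $(f^*)^2=D\lambda+O(\Delta)$ w.h.p.*

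Proof. Let $\rho=\sqrt{2\lambda}$. The grid in $j\le D$ dimensions has at least $(R/\zeta)^j$ points. A ball of radius $\rho$ contains at most $\zeta^{-j}\mathrm{vol}(B_{\rho+1})\le\zeta^{-j}(2\pi e(\rho+1)^2/j)^{j/2}$ of them. This is a fraction at most $\pi_j=\exp(-\frac j2\log j+O(\Delta))$, where $0\log 0=0$. Hence the $d$-dimensional grid has a $\rho$-separated subset of size at least $1/\pi_d$.

Let $N'=\min\{N,\lceil1/(D\pi_{D-d})\rceil\}$. Each of the first $N'$ fill-ins is within $\rho$ of an earlier one with probability at most $1/D$. By Markov's inequality, w.h.p. at least half of them are $\rho$-separated. Taking products gives $s\ge N'/(2\pi_d)$ separated points in the slices. Since $d\log d+(D-d)\log(D-d)\ge D\lambda-D$,
$$2\log s\ge\min\{d\log d+2\log N,\ D\lambda\}-O(\Delta).$$

The values at these points have correlations at most $1/D$. By Slepian's inequality, $F$ stochastically dominates $\sqrt{1-1/D}\max_{1\le i\le s}g_i+g_0/\sqrt D$, with independent standard normals $g_i$. If $\log s\ge D$, then $\max_i g_i\ge\sqrt{2\log s-D}$ w.h.p., which proves the first claim. If $\log s<D$, that claim is trivial.

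The case $d=D$ bounds $f^*$ from below. A union bound over $\mathcal N$ and (3) bound it from above. ∎

The next lemma underlies both upper bounds on $V_T$. It shows that a subspace $U\subset\mathcal H$ with few dimensions in each degree is informative about few locations. We write $P_U$ for the orthogonal projection. Counting dimensions in tensor features also appears in the sampling lower bounds of Zhou and Suzuki [2026]. Our choice of center imitates the proof that lattice Gaussians are subgaussian [Banaszczyk, 1993].

**Lemma 4.** *Let $N\ge1$ and $0<\delta\le1$. Let $U$ be a closed subspace with $\dim\Pi^c_mU\le N2^m$ for all $c$ and $m$. Then $\mathcal K=\{z\in\mathcal N:\|P_U\phi(z)\|\ge\delta\}$ satisfies*
$$\log|\mathcal K|\le\tfrac D2\log\log(eN/\delta)+O(\Delta).$$

Proof. Assume that $\mathcal K$ is nonempty. Put $\kappa=32e$, and choose $c$ to maximize $W(c)=\sum_{z\in\mathcal K}e^{-\kappa|z-c|^2/2}$. Then
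$$W(c)\ge W(0)\ge|\mathcal K|e^{-\kappa R^2D/2}. \tag{4}$$
Draw $z\in\mathcal K$ with probability proportional to its term in $W(c)$. Write $Y=z-c$ and $\Pi_m=\Pi_m^c$.

The inequality $W(c+v/\kappa)\le W(c)$ says that $\mathbb Ee^{\langle Y,v\rangle}\le e^{|v|^2/(2\kappa)}$ for all $v$. Apply $x^{2m}\le(2m)!\,t^{-2m}\cosh(tx)$ with $t^2=2m\kappa/|v|^2$, and use $(2m)!\le m!(2m)^m$. This gives
$$\mathbb E\langle Y,v\rangle^{2m}\le m!\,(|v|^2/32)^m .$$

Let $A_m=\mathbb E[\Pi_m\phi(z)\otimes\Pi_m\phi(z)]$, and let $Y'$ be an independent copy of $Y$. By (2), the Hilbert–Schmidt norm satisfies
$$\|A_m\|_{\rm HS}^2=\mathbb E\frac{e^{-|Y|^2-|Y'|^2}\langle Y,Y'\rangle^{2m}}{m!^2}\le32^{-m}\,\mathbb E\frac{e^{-|Y'|^2}|Y'|^{2m}}{m!}\le32^{-m}.$$
The operator $\Pi_mP_U\Pi_m$ has norm at most one and rank at most $N2^m$. Therefore
$$\mathbb E\|P_U\Pi_m\phi(z)\|^2=\mathrm{tr}(\Pi_mP_U\Pi_mA_m)\le\sqrt N\,4^{-m}.$$

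Let $m_0=\lceil\log_2(4N/\delta)\rceil$. Then $\sum_{m>m_0}\mathbb E\|P_U\Pi_m\phi(z)\|\le\delta/4$. With probability at least $1/2$, the degrees above $m_0$ thus contribute at most $\delta/2$ to $\|P_U\phi(z)\|$. On that event,
$$\frac{\delta^2}4\le\sum_{m\le m_0}\|\Pi_m\phi(z)\|^2=\sum_{m\le m_0}\frac{e^{-|Y|^2}|Y|^{2m}}{m!}\le2^{m_0}e^{-|Y|^2/2}.$$
So $|Y|\le\rho$ with probability at least $1/2$, for some $\rho\ge1$ with $\rho^2=O(\log(eN/\delta))$. It follows that $W(c)/2\le(3\rho\lambda)^D$. Combine this with (4). ∎

### 3.1 Exact Block Optimization

The event that a given point maximizes $f$ on a grid slice is convex in $f$. The following facts let us exploit this.

**Lemma 5.** *Let $\xi$ be a finite-dimensional standard Gaussian vector, $C$ a convex set of positive probability, and $\mu=\mathbb E[\xi\mid C]$. Then $|\mu|^2\le2\log(1/\mathbb P(C))$. For every unit vector $v$ and $u\ge0$,*
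$$\mathbb P(\langle\xi-\mu,v\rangle\ge u\mid C)\le e^{-u^2/2}.$$

Proof. Jensen's inequality gives $e^{|\mu|^2}\le\mathbb E[e^{\langle\mu,\xi\rangle}\mid C]\le e^{|\mu|^2/2}/\mathbb P(C)$.

A Gaussian with identity covariance, conditioned on a convex set, has variance at most one in every direction [Brascamp and Lieb, 1976]. This applies to every exponential tilt of the conditional law. So the conditional log moment generating function of $\langle\xi,v\rangle$ has second derivative at most one, and Chernoff's bound applies. ∎

The event that the maximizer lies in a given region need not be convex. On the other hand, a union bound over its exact position costs $d\log(1/\zeta)$, which would lose the sharp constant. We will reveal the position in stages.

Partition the block coordinates into half-open cubes of side $1/\sqrt d$. This divides the grid points of a slice into at most $\Gamma=(2R\sqrt d+1)^d$ nonempty *cells* of diameter at most one. There are $e^{O(D\lambda)}$ cells over all slices. Fix a point of each cell as its center, and put $\eta=e^{-\lambda^3}$.

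The next lemma adapts the isolation arguments of Mulmuley *et al.* [1987] and Röglin and Teng [2009].

**Lemma 6.** *There is $N_0=e^{O(D)}$ such that, w.h.p., every cell $E$ has at most $N_0$ points with $f(x)\ge\max_Ef-4\eta$.*

Proof. Let $b=D^{O(1)}$ be the number of grid values per coordinate. Put $J=\lceil D/\lambda\rceil$ and $N_0=(Db^2)^J$. Natarajan's lemma [Shalev-Shwartz and Ben-David, 2014, Lemma 29.4] gives the following for any set of more than $N_0$ grid points. There are a set $\mathcal J$ of $J$ coordinates and values $s_i\ne s_i'$ such that the set realizes every pattern in $\prod_{i\in\mathcal J}\{s_i,s_i'\}$.

Suppose that the near-maximizers in a cell $E$ with center $c$ form such a set. Choose $y\in\eta\mathbb Z$ with $y-\eta\le\max_Ef\le y$. On the event of Lemma 2, $|y|\le D$. For a pattern $s$ define
$$\Phi(s)=\max\{e^{|x-c|^2/2}(f(x)-y):x\in E,\ x_{\mathcal J}=s\}.$$
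All the realized patterns have $\Phi\in[-9\eta,0]$.

Now fix $E,y,\mathcal J,s,s'$. Let $g_i$ be the coefficient in (1) of the linear term in coordinate $i$. Then
$$\Phi(s)=\sum_{i\in\mathcal J}g_i(s_i-c_i)+\Phi_0(s),$$
where the function $\Phi_0$ is independent of $(g_i)_{i\in\mathcal J}$. Compare $s$ with the pattern in which only $s_i$ is replaced by $s_i'$. This confines $g_i$ to an interval of length at most $18\eta/\zeta$ determined by $\Phi_0$. All $J$ constraints hold with probability at most $(18\eta/\zeta)^J$.

There are $e^{O(D\lambda)}/\eta$ choices of $E,y,\mathcal J,s,s'$. The total probability is at most $\exp(-(J-1)\lambda^3+O(D\lambda))=o(1)$. ∎

**Theorem 7.** *For the exact rule, every $1\le d\le D$, $p\in[0,1]$ and $1\le T\le\infty$, w.h.p.*
$$V_T^2=\min\{d\log d+2\log(1+pT),\ D\log D\}+O(\Delta).$$
*Here $pT=0$ when $p=0$.*

Proof. *Lower bound.* The value $V_T$ is at least the grid maximum of any visited slice, less $\epsilon$. If $pT\le4^D$, apply Lemma 3 to the first slice. Otherwise, w.h.p. a fixed block receives at least $2^{-D-1}pT$ random fill-ins, and we apply Lemma 3 to those slices. If there are infinitely many, use a sufficiently large finite number.

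*Upper bound.* By Lemma 3 we may assume $2\log(1+pT)\le D\lambda$. The *instruction* of an iteration is its block, together with either the word "copy" or its random fill-in. By Markov's inequality, w.h.p. there are at most $A=2^D+D(1+pT)$ distinct instructions up to time $T$. Condition on such a sequence of instructions, which is independent of $f$.

*Step 1: local approximation.* At the center of each cell, truncate (1) at degree $\lceil\lambda^4\rceil$. This leaves $Q=e^{O(\lambda^5)}$ coefficients. By (2), the remainder at any point of the cell has variance at most $1/\lceil\lambda^4\rceil!$. A union bound shows that w.h.p. all these coefficients lie in $(-D,D)$ and all remainders are at most $\eta/2$ in absolute value.

Partition $[-D,D)$ into $K=\lceil4DQ/\eta\rceil$ equal half-open intervals. Replace each coefficient by the midpoint of its interval. Since $|e^c_\alpha|\le1$, the resulting function $\hat f$ is within $\eta$ of $f$ on the cell $E$. Define the *short list*
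$$\{x\in E:\hat f(x)\ge\max\nolimits_E\hat f-2\eta\}.$$
It contains the maximizer of $f$ on $E$. On the event of Lemma 6, it has at most $N_0$ points.

*Step 2: a tree of convex sets.* Only finitely many linear functionals of $\xi$ are involved. We may therefore regard $\xi$ as a standard Gaussian vector in a finite-dimensional subspace of $\mathcal H$.

We build a tree whose nodes $w$ carry convex sets $C_w$, each contained in its parent's set. Certain nodes, called *states*, specify an initial sequence of moves and their times. The root is the state with no moves and carries the whole space. Below a state $v$ with fewer than $n$ moves, add the following levels.

1. Branch over an instruction $\iota$ and a cell $E$ of the slice that $\iota$ defines at the incumbent of $v$. Each of these at most $A\Gamma$ children carries the same set $C_v$.
2. For each of the $Q$ coefficients of $E$ in turn, branch over its $K$ intervals and impose the corresponding constraint.
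3. If the resulting short list has at most $N_0$ points, branch over its points $x'$. Impose that the next move occurs by time $T$, uses $\iota$, and goes to $x'$. These children are states.

The last constraint is convex. Such a move can only occur at the first appearance of $\iota$ after the previous move, so its time is determined. If $x$ is the incumbent, the constraint says that:

- $f\le f(x)+\epsilon$ on the intervening grid slices;
- $f\le f(x')$ on the grid slice of $\iota$;
- $f(x')>f(x)+\epsilon$.

These are linear inequalities in $\xi$.

Discard nodes of probability zero. By Step 1 and Lemmas 2 and 6, w.h.p. $\xi$ belongs to a state that records all moves up to time $T$. Call it the *final state*.

Distinct states with the same number of moves are disjoint up to ties, because $\xi$ determines the moves, their cells and the coefficient intervals. Hence $\sum_{\text{states }v}\mathbb P(C_v)\le n+1$. For a fixed $(v,\iota,E)$, the nodes at each coefficient level are also disjoint. Writing $w^-$ for the parent of $w$, we get
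$$\Sigma:=\sum_{w\ne\text{root}}\mathbb P(C_{w^-})\le(n+1)A\Gamma(1+QK+N_0).$$
Consequently,
$$2\log\Sigma\le d\log d+2\log(1+pT)+O(D). \tag{5}$$

*Step 3: few locations have a large conditional mean.* The number of states is at most $Z=(n+1)(A\Gamma K^QN_0)^n$. Put $B=\log(DZ)=e^{O(\lambda^5)}$, and call a node *heavy* if $\mathbb P(C_w)\ge e^{-B}$. The states that are not heavy have total probability at most $1/D$. So w.h.p. the final state and all its ancestors are heavy.

Let $\mu_w=\mathbb E[\xi\mid C_w]\in\mathcal H$ and $\mathcal K_w=\{z\in\mathcal N:\mu_w(z)\ge1\}$. For heavy $w$, Lemma 5 gives $\|\mu_w\|\le\sqrt{2B}$. Apply Lemma 4 with $U=\mathrm{span}(\mu_w)$, $N=1$ and $\delta=(2B)^{-1/2}$. Since $\log\log B=O(\log\lambda)$,
$$|\mathcal K_w|\le e^{O(\Delta)}. \tag{6}$$

*Step 4: the first crossing.* Put $u^2=d\log d+2\log(1+pT)+C\Delta$, with $C$ a large constant. Consider the event that some heavy $w$ and some $z\in\mathcal K_w$ satisfy
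$$\xi\in C_{w^-}\quad\text{and}\quad f(z)-\mu_{w^-}(z)\ge u.$$
By Lemma 5, (5) and (6), it has probability at most $\Sigma e^{O(\Delta)}e^{-u^2/2}=o(1)$.

For a state $v$, let $z_v$ be the net point nearest its incumbent. The event that some state has $\xi\in C_v$ and $f(z_v)-\mu_v(z_v)\ge u$ has probability at most $(n+1)e^{-u^2/2}=o(1)$.

Exclude both events, and let $v$ be the final state. If $\mu_v(z_v)<1$, then $f(z_v)<1+u$. Otherwise, let $w$ be the first node on the path to $v$ with $\mu_w(z_v)\ge1$. It is not the root, where the mean is zero. Then $z_v\in\mathcal K_w$ and $\mu_{w^-}(z_v)<1$, so again $f(z_v)<1+u$. Equation (3) completes the proof. ∎

### 3.2 The Best Acquisition Rule

From now on $p=0$, and queries need not lie on the grid.

**Lemma 8.** *For every acquisition rule, w.h.p. $V_\infty^2\le D\log d+O(\Delta)$.*

Proof. Condition on the blocks, the noise variables and the rule's own randomness. Let $z_0,z_1,\dots$ be the successive incumbents, repeating the last if there is no further move. The *star* of a point is the union of the $\binom Dd$ slices through it.

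Let $\mathcal F_j$ record $f$ on the stars of $z_0,\dots,z_{j-1}$. Let $U_j$ be the closed span of $\phi(x)$ over those stars, with $U_0=\{0\}$. All slices searched from $z_{j-1}$ lie in its star, so $z_j$ and $U_{j+1}$ are $\mathcal F_j$-measurable. By induction on $j$, the law of $f$ given $\mathcal F_j$ is Gaussian, with some mean $\mu_j$ and covariance $\langle\phi(x),(I-P_{U_j})\phi(y)\rangle$. Put $\rho_j(z)=\|P_{U_j}\phi(z)\|^2$. Given $\mathcal F_j$, the increment $\mu_{j+1}(z)-\mu_j(z)$ is centered Gaussian with variance $\rho_{j+1}(z)-\rho_j(z)$.

On one slice, $\Pi^c_m\phi(x)$ is a scalar multiple of a vector polynomial of degree at most $m$ in $d$ variables. Its values span at most $\binom{m+d}d\le2^{m+d}$ dimensions. So Lemma 4 applies to $U_{n+1}$ with $N=(n+1)\binom Dd2^d$ and $\delta=1/\lambda$. As $\log(eN/\delta)=O(d\lambda)$, we always have
$$\#\{z\in\mathcal N:\rho_{n+1}(z)\ge\lambda^{-2}\}\le N_1=\exp(\tfrac D2\log d+O(\Delta)). \tag{7}$$

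For $z\in\mathcal N$, let $\tau=\tau_z$ be the first $j\le n$ with $\rho_{j+1}(z)\ge\lambda^{-2}$, or $n+1$ if there is none. This is a stopping time, and $\rho_\tau(z)<\lambda^{-2}$. Optional stopping of the martingales $\exp(\theta\mu_j(z)-\theta^2\rho_j(z)/2)$ gives
$$\mathbb P\big(\mu_\tau(z)\ge2\sqrt{D/\lambda}\big)\le e^{-2D\lambda}.$$
So w.h.p. this occurs at no net point. With $u^2=2\log(DN_1)$, conditioning on $\mathcal F_\tau$ and using (7) gives
$$\sum_{z\in\mathcal N}\mathbb P\big(\tau_z\le n,\ f(z)-\mu_{\tau_z}(z)\ge u\big)\le e^{-u^2/2}\sum_{z\in\mathcal N}\mathbb P(\tau_z\le n)\le1/D.$$

By Lemma 2, w.h.p. $z_n$ is the last incumbent. Its nearest net point $z$ has $\rho_{n+1}(z)\ge k(z,z_n)^2\ge\lambda^{-2}$, so $\tau_z\le n$. Hence $f(z)\le u+2\sqrt{D/\lambda}$, and (3) applies. ∎

To match this bound, a rule must locate a high peak and then reach it by improving moves. The second requirement is a continuous analogue of accessibility in fitness landscapes [Hegarty and Martinsson, 2014]. We meet both by prescribing the whole profile of $f$ along a ray. The tool is a second moment calculation over the sphere, as used for spherical spin glasses [Subag, 2017].

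Let $f_M$ be the truncation of (1) at center $0$ and degree $M$. Let $\Omega=\{u:|u|=1,\ \|u\|_\infty<\lambda/\sqrt D\}$.

**Lemma 9.** *Suppose $d\ge\lambda^{10}$. Put $M=\lfloor d/\lambda^3\rfloor$, $r^2=M/e^3$, and*
$$h=\sqrt{(D-3-M)\log\frac{r^2}{4e\lambda}}-(\lambda+1)\sqrt M,$$
*so that $h>0$ and $h^2=D\log d-O(\Delta)$. W.h.p.:*

*(i) $|\frac{\partial}{\partial t}(f-f_M)(tv)|\le D^{-3}$ for all unit $v$ and $0\le t\le r$;*

*(ii) some $u\in\Omega$ has $\frac{\partial}{\partial t}f(tu)\ge D^{-1}-D^{-2}$ on $[0,r]$ and $f(ru)-f(0)\ge h-1$.*

Proof. Let $w_m(t)=e^{-t^2/2}t^m/\sqrt{m!}$. By (1) and (2),
$$f(tu)=\sum_{m\ge0}H_m(u)w_m(t).$$
Here the $H_m$ are independent centered Gaussian processes on the sphere with covariance $\langle u,u'\rangle^m$, and $H_0=f(0)$.

We have $\sum_mw_m^2=1$ and $w_m'=\sqrt m\,w_{m-1}-\sqrt{m+1}\,w_{m+1}$. For $0\le t\le r$ and $m\ge M$,
$$w_m(t)\le(er^2/m)^{m/2}\le e^{-m}. \tag{8}$$
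Since $\mathbb E(H_m(u)-H_m(u'))^2\le m|u-u'|^2$, the Sudakov–Fernique inequality gives $\mathbb E\sup|H_m|\le1+2\sqrt{mD}$. By (8), the supremum in (i) has expectation at most $D^{O(1)}e^{-M}$. As $M\ge\lambda^7-1$, Markov's inequality proves (i).

*The target profile.* Condition on $f(0)$ and put $y_0=f(0)-he^{-r^2/2}$. W.h.p. $|y_0|\le\lambda$. Define
$$\psi(t)=he^{-(t-r)^2/2}+y_0+t/D=\sum_m\psi_mw_m(t).$$
Then $\psi_0=f(0)$ and $\psi'\ge1/D$ on $[0,r]$. With $\gamma_j=\sqrt{(2j)!}/(2^jj!)\le1$, the coefficients are
$$\psi_{2j}=hw_{2j}(r)+y_0\gamma_j,\qquad\psi_{2j+1}=hw_{2j+1}(r)+\sqrt{2j+1}\,\gamma_j/D.$$

Call $u$ *good* if $|H_m(u)-\psi_m|\le D^{-4}$ for $1\le m\le M$. For a good $u$, these degrees contribute at most $2D^{-4}M\sqrt{M+1}$ to $|\frac\partial{\partial t}f(tu)-\psi'(t)|$. By (i) and (8), the higher degrees contribute at most $2D^{-3}$. The total is below $D^{-2}$, so any good $u\in\Omega$ satisfies (ii).

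*Existence of a good direction.* Let $Z$ be the normalized spherical measure of the good directions in $\Omega$. Let $P$ be the probability that a fixed direction is good. The complement of $\Omega$ has measure at most $2De^{-\lambda^2/2}$, so $\mathbb EZ=(1-o(1))P$.

Consider the density at $(x,y)$ of a standard normal pair with correlation $\varrho$, divided by the product of its marginals. This ratio is at most
$$(1-\varrho^2)^{-1/2}\exp\Big(\frac{|\varrho|}{1+|\varrho|}\cdot\frac{x^2+y^2}2\Big).$$
For $m\le M$, put $\beta_m=hw_m(r)+\lambda+1$, which is at least $|\psi_m|+D^{-4}$. The inner product $q$ of two uniform directions has density $c_D(1-q^2)^{(D-3)/2}$, with $c_D\le\sqrt D$. Hence
$$\frac{\mathbb EZ^2}{P^2}\le c_D\int_{-1}^1(1-q^2)^{(D-3-M)/2}e^{S(q)}\,dq,\qquad S(q)=\sum_{m=1}^M\frac{\beta_m^2|q|^m}{1+|q|^m}. \tag{9}$$

First suppose $1-|q|<2\lambda/r^2$, so that $1-q^2<4\lambda/r^2$. We have
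$$2S(q)\le\sum_{m=1}^M\beta_m^2\le\big(h+(\lambda+1)\sqrt M\big)^2.$$
By the definition of $h$, this range contributes at most $2c_De^{-(D-3-M)/2}=o(1)$ to (9).

In the remaining range, $\sum_mw_m(r)^2|q|^m=e^{-r^2(1-|q|)}\le D^{-2}$. Thus
$$S(q)\le2h^2D^{-2}+2(\lambda+1)^2(|q|+Mq^2)\le o(1)+O(D/\lambda)\,q^2,$$
where we used $2(\lambda+1)^2|q|\le1/\lambda+\lambda(\lambda+1)^4q^2$. Since $e^{q^2}\le(1-q^2)^{-1}$, the integrand is at most $(1+o(1))(1-q^2)^{D/2-O(D/\lambda)}$. As $\int_{-1}^1(1-q^2)^s\,dq\sim\sqrt{\pi/s}$, this range contributes at most $1+o(1)$.

Therefore $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2=1-o(1)$. ∎

**Theorem 10.** *For every $1\le d\le D$ and every noise level $\sigma$, Dropout-Copy has an acquisition rule that accesses $f$ only through noisy evaluations and w.h.p. satisfies*
$$V_\infty^2=D\log d+O(\Delta).$$
*No acquisition rule does better, up to the error term.*

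Proof. Lemma 8 is the upper bound. If $d<\lambda^{10}$, then $D\log d=O(\Delta)$, and the rule that always queries $0$ suffices. Otherwise use the notation of Lemma 9, and work on the events of Lemmas 2 and 9.

A rule can query any point in the incumbent's star. It simply re-evaluates the incumbent until a suitable block is drawn. Queries within distance $\epsilon/D$ of the incumbent never cause a move.

*Learning the ray.* The coefficients of $f_M$ are the derivatives of $e^{|x|^2/2}f(x)$ at $0$ of order at most $M$, up to known factors. Since $M\le d$, each involves at most $d$ coordinates. Finite differences inside the star of $0$, averaged over repeated evaluations, therefore estimate them to any prescribed accuracy and confidence without a move.

By Lemma 9(i), w.h.p. we obtain an estimate $\hat f$ whose radial derivative is within $2D^{-3}$ of that of $f$ on the ball of radius $r$. From a fixed dense sequence in $\Omega$, choose the first $u$ along which $\hat f$ has slope above $3/(4D)$ on $[0,r]$ and total rise above $h-2$. These conditions are open, so such a $u$ exists by Lemma 9(ii). Along this ray, $f$ has slope at least $1/(2D)$ and rises by at least $h-3$. The ray stays well inside $\mathcal X$, because $\|ru\|_\infty\le\lambda^{-1/2}$.

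*Climbing the ray.* Choose $s\in[D^{-5}/2,D^{-5}]$ with $r/s$ an integer. Suppose the incumbent is $y=tu$, with $t\le r-s$. Estimate $\nabla f(y)$ within $D^{-3}$ by a vector $g$, again without moving. Let $\gamma=\langle g,u\rangle\ge1/(2D)-D^{-3}$. Let $j$ maximize $|g_j|$, so that $|g_j|\ge\gamma/\sqrt D$. With $\mathbf e_i$ the coordinate vectors, define for $i\ne j$
$$v_i=u_i\mathbf e_i+\frac{\gamma/(D-1)-g_iu_i}{g_j}\,\mathbf e_j .$$
Then $\sum_{i\ne j}v_i=u$, $\langle g,v_i\rangle=\gamma/(D-1)$ and $|v_i|\le3$.

Take the steps $sv_i$ one after another. Each changes at most two coordinates. The path stays within $3Ds$ of $y$, where $|\nabla f-g|\le D^{-3}+3D^2s\le4D^{-3}$. So each step increases $f$ by at least
$$s\Big(\frac\gamma{D-1}-12D^{-3}\Big)\ge\frac s{4D^2}>\epsilon .$$
Every step is thus a move, and the incumbent reaches $(t+s)u$.

After $r/s$ rounds the incumbent is $ru$, which the rule queries forever. Only finitely many estimates are made, so they can all be made accurate w.h.p. If the construction fails at any stage, the rule keeps querying its incumbent. Finally, $f(ru)\ge h-3-|f(0)|$, which proves the lower bound. ∎

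**Corollary 11.** *Let $\theta=\sqrt{\log\log D/\log D}$. For Dropout-Copy, w.h.p.*
$$\limsup_{T\to\infty}\frac{R_T}{Tf^*}=\begin{cases}1-\sqrt{d/D}+O(\theta)&\text{for the exact rule,}\\[2pt]1-\sqrt{\log d/\log D}+O(\theta)&\text{for the rule of Theorem 10.}\end{cases}$$
*For every rule, w.h.p. the lower limit is at least $1-\sqrt{\log d/\log D}-O(\theta)$.*

Proof. Every query has $f(x_t)\le V_\infty+\epsilon$. For the two named rules, all sufficiently late queries have value at least that of the last incumbent, which is at least $V_\infty-|f(0)|$. Apply Lemmas 3 and 8 and Theorems 7 and 10, using $0\le d\log(D/d)\le D$ and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. ∎

### Discussion

**On the block size $d$** To reach half of the maximum, Dropout-Copy with exact block optimization needs $d=(1/4+o(1))D$. The best rule needs only $d=D^{1/4+o(1)}$. When $d$ is a power of $D$ below one, a constant share of the exact rule's gap is therefore avoidable with the same fill-in. When $d=D^{o(1)}$, every rule has gap $(1-o(1))f^*$.

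**On the probability $p$** At $p=0$, the formula in Theorem 7 does not depend on $T$: all iterations after the first add only $O(\Delta)$ to $V_T^2$. For fixed $p>0$, the formula is that of Dropout-Random up to the error term. Under the exact rule, Dropout-Mix does escape, but gaining a fixed additional fraction of $f^*$ takes $D^{\Omega(D)}$ iterations.

**On the scope of the results** The error $\theta$ decays slowly, and the theorems leave room for local gains of order $\sqrt{\Delta}$. They do not rank the strategies at the dimensions tested by Li *et al.* [2017]. The rule of Theorem 10 shows what is attainable, and we make no claim that it is efficient. The upper bounds use the tolerance only to limit the number of moves. They therefore also hold for $\epsilon=0$ at polynomial horizons, by taking $n=T$.

## 4 Conclusion and Future Work

Under an SE prior, the squared maximum is $D\log D$ to leading order. The best Dropout-Copy rule reaches $D\log d$, and exact block optimization reaches $d\log d$, both up to $O(D\log\log D)$. This determines the regret gap and separates the cost of the fill-in from the cost of greedy acquisition.

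Three questions remain open: the exact order of $V_\infty$ for fixed $d$, the infinite horizon with zero tolerance, and whether a surrogate fitted only to the selected coordinates can beat the exact rule.

## References

- Adler, R. and Taylor, J. *Random Fields and Geometry*. Springer, 2007.
- Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- Benning, F. and Döring, L. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.
- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Hegarty, P. and Martinsson, A. On the existence of accessible paths in various models of fitness landscapes. *Ann. Appl. Probab.*, 2014.
- Huang, B. and Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.
- Kirschner, J., Mutný, M., Hiller, N., Ischebeck, R. and Krause, A. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*, 2019.
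- Li, C., Gupta, S., Rana, S., Nguyen, V., Venkatesh, S. and Shilton, A. High dimensional Bayesian optimization using dropout. *IJCAI*, 2017.
- Mulmuley, K., Vazirani, U. and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- Röglin, H. and Teng, S.-H. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Song, L., Xue, K., Huang, X. and Qian, C. Monte Carlo tree search based variable selection for high dimensional Bayesian optimization. *NeurIPS*, 2022.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Steinwart, I., Hush, D. and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.
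- Subag, E. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.*, 2017.
- Tran-The, H., Gupta, S., Rana, S. and Venkatesh, S. Trading convergence rate with computational budget in high dimensional Bayesian optimization. *AAAI*, 2020.
- Wu, K., Kim, K., Garnett, R. and Gardner, J. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.
- Wüthrich, M., Schölkopf, B. and Krause, A. Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*, 2021.
- Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
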